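# The Mixing Time Determines the Sample Complexity Exponent of Gradient-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient methods for controlling a partially observable Markov decision process (POMDP) seek an $\epsilon$-stationary policy, one at which no feasible direction increases the average reward at a rate above $\epsilon$. We determine how long a sample path this requires. For POMDPs with $A$ controls, mixing time $\tau$, polylogarithmically many observations and any number of hidden states, the minimax length is $\epsilon^{-\alpha+o(1)}$, where $\alpha=3-3/(3+\tau\ln A)$. Thus the $\epsilon^{-3}$ rate of variance-reduced methods can be improved for every finite mixing time, while the $\epsilon^{-2}$ rate of a single gradient estimate is unattainable for every positive one. The lower bound applies to all learning algorithms.

## 1 INTRODUCTION

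A POMDP has a finite set of states, a set $\mathcal U$ of $A\ge2$ controls, and a finite set $\mathcal Y$ of observations. At time $t$ the hidden state $X_t$ produces a random observation $Y_t$ and a reward $R_t=r(X_t)\in[0,1]$. The agent chooses a control $U_t$, and $X_{t+1}$ is drawn from a distribution determined by $(X_t,U_t)$. A *policy* $\mu$ chooses control $u$ with probability $\mu_u(y)$ on seeing $y$. Its performance is the average reward
$$\eta(\mu)=\lim_{T\to\infty}\frac1T\,\mathbf E\sum_{t=0}^{T-1}R_t .$$

Gradient methods, which go back to Williams [15], estimate derivatives of $\eta$ from experience and move uphill. What they can promise in general is a policy $\mu$ with
$$\max_\nu\ \langle\nabla\eta(\mu),\nu-\mu\rangle\le\epsilon, \tag{1}$$
where the maximum is over policies. This is the stopping criterion of conservative policy iteration [11], and it does not depend on a parameterization.

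Bartlett and Baxter [4] bounded the estimation and approximation errors of the GPOMDP gradient estimator [5] in terms of mixing times, and suggested that mixing governs the performance of the method. Their bounds concern one gradient. They leave open how much experience the whole optimization needs, and how mixing affects that amount.

Later work has mainly treated discounted problems with restarts. Plain stochastic ascent needs $O(\epsilon^{-4})$ samples. Variance reduction lowers the exponent to 3, both for smooth parameterizations [16] and for criterion (1) [1]. The exponent 3 is optimal for stochastic nonconvex optimization in an oracle model [3], and is commonly believed to be optimal for policy optimization. Paczolay et al. [13] support this belief with a black-box lower bound, while noting that it does not directly cover an agent that sees its trajectories.

In this paper we find the optimal exponent for the single-path setting of [4]. If the mixing time is $\tau$, the number of steps needed to achieve (1) is of the order
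$$\epsilon^{-\alpha},\qquad \alpha=3-\frac3{3+\rho},\qquad \rho=\tau\ln A,$$
ignoring factors $\epsilon^{-o(1)}$. The mixing time is only a factor in the cost of one gradient, but it enters the exponent in the cost of a stationary point. As $\tau$ goes from $0$ to $\infty$, the exponent takes every value between 2 and 3.

The upper bound comes from a tradeoff. Importance sampling over short histories, as in Kearns, Mansour and Ng [12] and Hu and Wager [9], finds a policy within $\Delta$ of the global optimum in about $\Delta^{-2-\rho}$ steps. From there, ascent with a recursive gradient estimate [7, 1] needs about $\Delta/\epsilon^3$ steps. We balance the two costs.

The main contribution is the proof that nothing does better. Hu and Wager [9] proved a lower bound with a mixing-dependent exponent for evaluating one policy from passively collected data. Here the learner may experiment freely and may return any approximately stationary point, including a saddle. We hide all such points at the end of a maze. The construction draws on hidden paths in local search [2], the embedding of paths by codes [14], and the use of a backward flow beside a path to remove unwanted stationary points [10]. The new difficulty is that a mixing POMDP remembers $L$ controls only with probability about $e^{-L/\tau}$. To get the exact exponent, the maze must use essentially all $A^L$ sequences that this memory can distinguish.

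Section 2 gives definitions and states the main theorem. Section 3 presents the algorithm and its convergence rate. Section 4 constructs the maze, Section 5 locates its stationary points, and Section 6 shows that they are hard to find.

## 2 DEFINITIONS AND PRELIMINARY RESULTS

**Definition 1.** *A POMDP is $\tau$-mixing if for every policy $\mu$ there is a distribution $\psi_\mu$ such that, for all states $x$, sets of states $E$ and $t\ge0$,*
$$|\Pr\nolimits_\mu(X_t\in E\mid X_0=x)-\psi_\mu(E)|\le2e^{-t/\tau}.$$

This holds whenever every controlled chain is $\tau$-mixing in the sense of [4]. Writing $J_t^x(\mu)=\mathbf E_\mu[R_t\mid X_0=x]$, it implies
$$|J^x_t(\mu)-\eta(\mu)|\le2e^{-t/\tau}\quad\text{for all }x,t. \tag{2}$$

**Definition 2.** *Let $F$ be a function on a convex set. A* direction *at a point $w$ is a vector $w'-w$ with $w'$ in the set. The* gap *of $F$ at $w$ is the supremum of its derivatives in these directions. A policy is $\epsilon$-stationary if the gap of $\eta$ there is at most $\epsilon$.*

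A *learner* knows $\mathcal U$, $\mathcal Y$, $\tau$ and $\epsilon$. It sees the observations and rewards of one sample path, chooses controls by any randomized history-dependent rule, and then outputs a policy. Let $n(\epsilon,d)$ be the least path length with which some learner outputs an $\epsilon$-stationary policy with probability at least $2/3$, for every $\tau$-mixing POMDP with $A$ controls and $d$ observations and every initial distribution.

**Theorem 3.** *Fix $\tau>0$ and $A\ge2$. If $\ln^4(1/\epsilon)\le d\le\epsilon^{-o(1)}$, then as $\epsilon\to0$,*
$$n(\epsilon,d)=\epsilon^{-\alpha+o(1)},\qquad\alpha=3-\frac{3}{3+\tau\ln A}.$$

This follows from Theorems 5 and 6 below. The $o(1)$ term may depend on $\tau$ and $A$. We do not determine the optimal dependence on $d$ outside the stated range.

We use Markov's inequality for polynomials [6]: if $f$ has degree at most $t$, then $\max|f'|\le2t^2\max|f|$ on $[0,1]$. We also use Freedman's inequality [8] in the following form. If $n$ martingale differences have magnitudes and conditional variances at most $V$, and $0<\Delta\le1$, then their average exceeds $\Delta$ in magnitude with probability at most $2\exp(-n\Delta^2/(3V))$.

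**Lemma 4.** *Suppose (2) holds on a convex set of policies. Along any segment in that set, parameterized by $[0,1]$, the function $\eta$ is twice differentiable and*
$$|\eta'-(J_H^x)'|\le b_H:=\sum_{t\ge H}8(t+1)^2e^{-t/\tau},\qquad|\eta''|\le S:=\sum_{t\ge0}16(t+1)^4e^{-t/\tau}.$$

*Proof.* We have $\eta=J^x_H+\sum_{t\ge H}(J^x_{t+1}-J^x_t)$. On the segment, the $t$th summand is a polynomial of degree at most $t+1$, bounded by $4e^{-t/\tau}$. Markov's inequality, applied once and twice, justifies termwise differentiation and gives the bounds. For the second bound take $H=0$. □

## 3 THE ALGORITHM AND ITS CONVERGENCE RATE

The upper bound holds for the convex hull $\mathcal P$ of any finite set $\Pi$ of policies, and needs only (2). In particular, the hidden state may have slowly mixing components that do not affect the reward. For Theorem 3, take $\Pi$ to be the deterministic policies, so that $\ln|\Pi|=d\ln A$.

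A *trial* of length $H$ follows a fully supported policy $b$ for the next $H$ steps of the path. Indexing time from the start of the trial, put
$$\hat J(\nu)=R_H\prod_{t=0}^{H-1}\frac{\nu_{U_t}(Y_t)}{b_{U_t}(Y_t)} .$$
Given the past and the trial's initial state $x$, this polynomial in $\nu$ has expectation $J_H^x(\nu)$.

Let $G_\pi(\nu)$ and $\hat G_\pi(\nu)$ be the derivatives of $\eta$ and $\hat J$ at $\nu$ in the direction $\pi-\nu$. By Lemma 4, $G_\pi(\nu)$ is a limit of affine functions of $\pi$, so the gap on $\mathcal P$ is $\max_{\pi\in\Pi}G_\pi(\nu)$.

Let $H\ge2$ be the least integer with $b_H\le\epsilon^2/40$, and set
$$\Delta=\epsilon^{3/(3+\rho)},\quad k=\lceil\tau\ln(1/\Delta)\rceil,\quad M=2e^3A^2H^4,\quad h=\frac{\epsilon}{2\max(S,M)},\quad T=\Big\lceil\frac{24\Delta}{h\epsilon}\Big\rceil+1 .$$
With $\lambda=\ln(4T|\Pi|/\delta)$ and a sufficiently large absolute constant $C$, set
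$$n_1=\big\lceil3A^k\Delta^{-2}\ln(4|\Pi|^k/\delta)\big\rceil,\qquad n_2=\lceil CM^2\lambda/\epsilon^2\rceil,\qquad n_3=\lceil C\lambda/\epsilon\rceil .$$

---

**Algorithm 1** Coarse search followed by ascent.

**Given:** $\Pi$, $\tau$, and $\epsilon,\delta\in(0,1/2)$.

1. Run $n_1$ trials of length $k$ with uniformly random controls. Let $\mu_0$ maximize the average of $\hat J$ over $\mathcal P$.
2. For $i=0,\dots,T-1$, do the following. Trials have length $H$, and $\tilde\mu_i$ denotes $(1-1/H)\mu_i+(1/H)\,\mathrm{uniform}$.
   - If $\lceil1/\epsilon\rceil$ divides $i$, let $g_i(\pi)$ be the average of $\hat G_\pi(\mu_i)$ over $n_2$ trials of $\tilde\mu_i$.
   - Otherwise, let $g_i(\pi)$ be $g_{i-1}(\pi)$ plus the average of $\hat G_\pi(\mu_i)-\hat G_\pi(\mu_{i-1})$ over $n_3$ trials of $\tilde\mu_{i-1}$.
   - Let $\pi_i$ maximize $g_i$ over $\Pi$. If $g_i(\pi_i)\le3\epsilon/4$, return $\mu_i$. Otherwise set $\mu_{i+1}=\mu_i+h(\pi_i-\mu_i)$.
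3. Return $\mu_T$.

---

**Theorem 5.** *Suppose (2) holds on $\mathcal P$. With probability at least $1-\delta$, Algorithm 1 returns a policy whose gap on $\mathcal P$ is at most $\epsilon$. The number of steps it uses is at most*
$$\mathrm{poly}\big(A,\tau,\ln(1/\epsilon)\big)\,\ln(|\Pi|/\delta)\;\epsilon^{-\alpha}.$$

This is a bound on experience only. The maximization in the first phase need not be computationally efficient.

*Proof.* Consider the first phase. For each sequence $(\pi^0,\dots,\pi^{k-1})\in\Pi^k$, the variable $R_k\prod_{t<k}A\pi^t_{U_t}(Y_t)$ lies in $[0,A^k]$ and has conditional mean at most 1. Its conditional variance is therefore at most $A^k$. By Freedman's inequality, with probability at least $1-\delta/2$, all $|\Pi|^k$ averages are within $\Delta$ of their average conditional means.

For $\mu\in\mathcal P$, expanding the product expresses $\hat J(\mu)$ as a fixed convex combination of these variables. By (2), its average is within $3\Delta$ of $\eta(\mu)$. Hence $\eta(\mu_0)\ge\max_{\mathcal P}\eta-6\Delta$.

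In the second phase, let $b=\tilde\mu_i$ and let $\nu$ lie between $\mu_i$ and $\mu_{i+1}$. Entrywise, $1/b\le AH$ and $\nu/b\le1+3/H$. Every partial product of the ratios in $\hat J(\nu)$ is thus at most $e^3$. Differentiating once and twice gives
$$|\hat G_\pi(\mu_i)|\le M,\qquad|\hat G_\pi(\mu_{i+1})-\hat G_\pi(\mu_i)|\le Mh\le\epsilon/2 .$$

The error $g_i(\pi)-G_\pi(\mu_i)$ is a bias plus a martingale sum, both accumulated since the last multiple of $\lceil1/\epsilon\rceil$. By Lemma 4, the bias is at most $2\lceil1/\epsilon\rceil b_H\le\epsilon/8$. The squared bounds on the martingale increments sum to at most $4M^2/n_2+2\epsilon/n_3$. By Azuma's inequality, with probability at least $1-\delta/2$, the total error is at most $\epsilon/4$ for all $i$ and $\pi$.

On these events, a policy returned inside the loop has gap at most $\epsilon$. Each update has $G_{\pi_i}(\mu_i)\ge\epsilon/2$, so it increases $\eta$ by at least $h\epsilon/2-Sh^2/2\ge h\epsilon/4$. Since $T$ updates would gain more than $6\Delta$, the algorithm does return inside the loop.

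Finally, $A^k\le A\Delta^{-\rho}$ and $\Delta\ge\epsilon$. Up to the stated factors, the two phases use $\Delta^{-2-\rho}$ and $\Delta/\epsilon^3$ steps. Both equal $\epsilon^{-\alpha}$. □

## 4 A MAZE OF POLICIES

The rest of the paper proves the matching lower bound. Symbols local to Section 3 are now reused.

**Theorem 6.** *Fix $\tau>0$, $A\ge2$ and $c>0$, and let $\epsilon$ be sufficiently small. There is a family of $\tau$-mixing POMDPs, with a common set of at most $\ln^4(1/\epsilon)$ observations, with the following property. For any learner that uses at most $\epsilon^{-\alpha+c}$ steps, there is a member on which its output is $\epsilon$-stationary with probability less than $1/3$.*

Here is the idea. The maze has $K$ rooms, each with about $K^2$ possible exits. The reward rises by about $\epsilon$ per room, so the maze has height about $\Delta=K\epsilon$. The POMDP recognizes a location from about $L$ consecutive controls, and mixing then limits $\Delta$ to $e^{-L/\tau}$. A learner can

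- follow the slope, at total cost $K/\epsilon^2$;
- try every exit, at total cost $K^3/\Delta^2$; or
- guess a distant location, at cost $A^L/\Delta^2$.

When $K^3=A^L$, all three costs equal $\epsilon^{-\alpha}$.

**Parameters.** Let $L\to\infty$, let $K$ be the largest power of two with $K^3\le A^L$, and put
$$B=\lceil L^{1/4}\rceil,\quad D=BL^3,\quad \ell=2B^2+1,\quad m=\lceil L/\sqrt{\ln L}\rceil,\quad s=e^{-L^{4/5}},\quad\Lambda=A^{3m}.$$
All statements are for large $L$, and "poly" denotes a bound of the form $L^{O(1)}$. Notice that $s\cdot\mathrm{poly}=o(1)$, that $1/s$ and $\Lambda$ are $K^{o(1)}$, and that $s^B$ and $B^{-m}$ are smaller than every fixed power of $1/K$.

**The tree.** A *room* is a complete binary tree with $K^2$ leaves. Take $K$ rooms. For $k<K$, attach to each leaf $e$ of room $k$ a new vertex $e'$, and call $ee'$ a *door edge*. Choose an *exit* leaf $e_k$, and join $e_k'$ to the root of room $k+1$. The *maze* consists of the rooms and these connecting paths of two edges. Unused door edges are not part of it.

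Subdivide every edge, including unused door edges, into $\ell$ *links*. We call the original points *vertices*, and all points after subdivision *nodes*. Distances count links. There are $K^{3+o(1)}$ nodes. The *start* $o_0$ and the *goal* $o_1$ are the roots of rooms 1 and $K$. For maze nodes $\sigma\neq o$, let $\sigma^o$ be the neighbour of $\sigma$ towards $o$, and let $o^o=o$.

**Labels.** Colour the links of the maze with $q=O(\ell)$ colours so that the links in any ball of radius $2\ell$ have distinct colours. To do this, colour one room greedily, copy that colouring with disjoint palettes for odd and even rooms, and give the successive links of each connecting path $2\ell$ further colours.

The *label* $h(\sigma)\in\{0,1\}^q$ records the parity of each colour on the path from $o_0$ to $\sigma$. Within a ball of radius $2\ell$, the Hamming distance between labels equals the distance between nodes.

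In room $k$, some set $E_k$ of at least $K^22^{-q}=K^{2-o(1)}$ leaves has a common label relative to the root. We choose the exits $e_k\in E_k$ independently and uniformly. The labels in the rooms, and the sequence of labels along each connecting path, then do not depend on the exits.

**Words.** Give every vertex $v$, including every $e'$, an independent uniform *codeword* $c_v\in\mathcal U^D$. Divide the $D$ positions into $B$ equal *blocks*. The *word* of a vertex is its codeword.

On an edge from $v$ to $w$, directed away from the start, divide the $2B^2$ interior nodes into $B$ consecutive runs of length $2B$. The word of a node in run $b$ equals $c_w$ on the blocks before $b$, is *blank* on block $b$, and equals $c_v$ on the blocks after $b$. Every control is said to agree with a blank.

The words in any ball of radius $B$ have a common extension in $\mathcal U^D$. Indeed, if the ball contains a vertex $v$, then $c_v$ is one. Otherwise the ball meets at most two consecutive runs of one edge, and their words are compatible.

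A list of $L$ positions is *spread* if it has at least $L-m$ distinct entries and at most $m$ entries in any block. A list of $L$ position–control pairs *matches* a node if its positions are spread and every pair agrees with the node's word.

**Lemma 7.** *For any exits, the following hold with probability $1-o(1)$.*

*(i) On each block, any two codewords agree on a fraction of positions within $1/(4B^2)$ of $1/A$.*

*(ii) No list matches more than $\Lambda$ nodes, including those on unused door edges.*

*Proof.* By Hoeffding's inequality, (i) fails for a given pair and block with probability $e^{-\Omega(L^2)}$. There are $e^{O(L)}$ choices.

For (ii), a fixed list matches a fixed node with probability at most $A^{2m-L}$. Before subdivision we have a tree of maximum degree three, so its edges split into three matchings. The nodes therefore split into at most $3\ell$ classes, each of size at most $4K^3$, within which the words use disjoint codewords.

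The number of matches in a class is a sum of independent indicators with mean at most $4A^{2m}$. By Chernoff's bound, it exceeds $24A^{2m}$ with probability at most $2^{-24A^{2m}}$. Take a union bound over the classes and the $(DA)^L$ lists, and use $72\ell A^{2m}\le\Lambda$. □

**The objective.** The variables are a policy $x$ on the $D$ positions, a vector $t\in[0,1]^q$, and two *gates* $p,z\in[0,1]$. Let $a_\sigma(x)$ be the probability that the control chosen by $x$ at a uniformly random position agrees with the word of $\sigma$. Let $g(u)=\Pr(\mathrm{Binomial}(2B+1,u)>B)$. For maze nodes $\sigma$, define
$$\bar a_\sigma=\frac{Aa_\sigma-1}{A-1},\qquad C_\sigma=a_\sigma^L\,\bar a_\sigma^{2m},\qquad P_\sigma=\prod_{j=1}^qg\big(1-|t_j-h_j(\sigma)|\big),\qquad W_\sigma=P_\sigma C_\sigma .$$
Thus $W_\sigma\in[0,1]$ measures how nearly $(t,x)$ represents $\sigma$. For $i=0,1$, put
$$d^i_\sigma(t)=2\,\mathrm{dist}(\sigma,o_i)+\|t-h(\sigma^{o_i})\|_1,\qquad\Phi_i=\sum_\sigma W_\sigma d^i_\sigma,\qquad Z=\sum_\sigma W_\sigma .$$
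With $\Gamma=Ks^{-3}$ and $\kappa=Ks^{-10}$, the objective is
$$F=\kappa z\,(pZ-1+s)+p\big[2\Gamma(1-z)W_{o_0}-\Gamma-(1-z)\Phi_0-z\Phi_1\big]+s^4\big(a_{o_0}-\|t\|_1\big). \tag{3}$$
This is a polynomial on its domain, since the labels are corners of the cube. Along the maze, it slopes towards the goal when $z$ is near 1 and towards the start when $z$ is near 0. Away from the maze, the last term leads to the start.

## 5 STATIONARY POINTS OF THE MAZE

Throughout this section, assume Lemma 7(i) holds.

**Theorem 8.** *At any point where the gap of $F$ is at most $s^6$, we have $W_{o_1}\ge1/2$, and hence $a_{o_1}(x)\ge3/4$.*

We need some properties of $g$. It satisfies $g(0)=0$ and $g(1-u)=1-g(u)$, and
$$g'(u)=(2B+1)\binom{2B}{B}u^B(1-u)^B .$$
So $g$ is convex on $[0,1/2]$ and concave on $[1/2,1]$, with $g'\le2B+1$. Keeping one term of the binomial tail gives $ug'(u)\le(B+1)g(u)$.

Every directional derivative of $W_\sigma$ has magnitude at most poly. Call $\sigma$ *idle* at $(t,x)$ if $W_\sigma$ and all its directional derivatives there have magnitude at most $K^{-10}$. Otherwise call it *active*. A node is idle if $|\bar a_\sigma|\le6/B$, or if $|t_j-h_j(\sigma)|>1-s$ for some $j$. In all the sums below, idle nodes contribute $O(K^{-4})$ in total, to values and to derivatives.

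The proof of Theorem 8 uses two lemmas.

**Lemma 9.** *At any $(t,x)$, at most poly nodes are active, and $Z\le1+1/K$. If $Z\ge1-2s$, then also:*

*(a) There is a node $\sigma^*$ within distance $B-1$ of every active node. There is a direction, changing only $x$, in which $\partial C_\sigma\ge s(1-C_\sigma)$ for all $\sigma$ within distance $B$ of $\sigma^*$.*

*(b) The gap of $Z$ is at least $s(1-Z)/4-O(1/K)$.*

*Proof.* On one block, represent a policy by the vector $(x_u(y)-1/A)_{y,u}$, scaled so that deterministic policies have norm 1. Then $x$ has norm at most 1. Its inner product with a codeword is $(Aa-1)/(A-1)$, where $a$ is their agreement on the block. Distinct codewords have inner products of magnitude at most $1/(2B^2)$.

Suppose $j$ codewords have inner products with $x$ of magnitude at least $1/B$. Summing them with the appropriate signs gives $j/B\le\sqrt{j+j^2/(2B^2)}$, so $j\le2B^2$. Over all blocks, at most $2B^3$ codewords are exceptional in this way. A node using none of them has $|\bar a_\sigma|\le2/B$. Hence at most poly nodes are active.

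We may now assume $Z\ge1/2$. Some node $\sigma_0$ has $W_{\sigma_0}\ge1/\mathrm{poly}$, so $a_{\sigma_0}\ge1-1/B$. Fill any blank in its word from one of its own codewords. The resulting word is within $2/B$ of $x$ in average total variation.

Let $\mathcal M$ be the ball of radius $2\ell$ about $\sigma_0$. A node outside $\mathcal M$ shares no codeword with $\sigma_0$. It has $|\bar a_\sigma|\le2/B$ at the filled word, hence $|\bar a_\sigma|\le6/B$ at $x$, and is idle. Labels in $\mathcal M$ are distinct, so $\sum_{\mathcal M}P_\sigma\le1$ and $Z\le1+1/K$.

*(a)* Let $\Omega\in\{0,1\}^q$ have independent coordinates with means $g(t_j)$, so that $P_\sigma=\Pr(\Omega=h(\sigma))$. Call the labels of nodes in $\mathcal M$ *legal*. Define $\phi(h(\sigma))=1-C_\sigma$ for $\sigma\in\mathcal M$, and $\phi=1$ on illegal vectors. Then
$$\mathbf E\phi(\Omega)=1-\sum_{\sigma\in\mathcal M}W_\sigma\le3s .$$

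Let $\omega$ be a mode of $\Omega$, and let $f_j=\Pr(\Omega_j\ne\omega_j)\le1/2$. A tree has no four-cycle, so every two-dimensional face of the cube has an illegal corner. Conditioning on the other coordinates gives $f_if_j\le3s$ for $i\ne j$. Thus $J=\{j:f_j\le2\sqrt s\}$ omits at most one coordinate.

The one or two vectors that agree with $\omega$ on $J$ each have probability greater than $3s$, so they are legal. In particular, $\omega=h(\sigma^*)$ for some $\sigma^*\in\mathcal M$ with $P_{\sigma^*}\ge1/3$. The bound on $\mathbf E\phi$ gives $C_{\sigma^*}\ge1/2$, and so $a_{\sigma^*}\ge1-1/L$. For a node of $\mathcal M$ at distance $B$ or more from $\sigma^*$, at least $B-1$ factors of $P_\sigma$ are at most $2\sqrt s$. Such a node is idle.

The words within distance $B$ of $\sigma^*$ have a common extension, and $\sigma^*$ has at most one blank block. Each of these nodes therefore has $a_\sigma\ge1-2/B$ and $C_\sigma\ge e^{-O(L/B)}\ge s$. Move $x$ towards the common extension. Each factor $\varphi\in\{a_\sigma,\bar a_\sigma\}$ of $C_\sigma$ has derivative $1-\varphi$. Summing over the $L+2m$ factors,
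$$\partial C_\sigma\ge C_\sigma\sum(1-\varphi)\ge C_\sigma(1-C_\sigma)\ge s(1-C_\sigma).$$

*(b)* Write $\mathbf E\phi=\phi_0+\phi_1$, where $\phi_0$ is the contribution of the vectors that agree with $\omega$ on $J$. These are the labels of $\sigma^*$ and possibly one neighbour. The direction in (a) gives $\partial Z\ge s\phi_0-O(1/K)$.

Alternatively, move each $t_j$ with $j\in J$ towards $\omega_j$, at the speed that makes $\partial f_j=-f_j$. This is a feasible direction because $g(u)\le ug'(u)$ on $[0,1/2]$. If a vector differs from $\omega$ in $i$ coordinates of $J$, its probability changes at relative rate at most $-i+4q\sqrt s\le-i+1/2$. Hence $\partial Z\ge(\phi_1-\phi_0)/2-O(1/K)$.

Use the first direction if $\phi_0\ge\mathbf E\phi/4$, and the second otherwise. □

The next lemma shows that a unit slope along the maze cannot be cancelled by the much larger forces that hold a point in the maze.

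**Lemma 10.** *Fix a node $o$ and constants $v_\sigma\in[q,K^2]$ with $v_{\sigma^o}\ge v_\sigma+1$ for $\sigma\ne o$. Let*
$$\Psi=\sum_\sigma W_\sigma V_\sigma,\qquad V_\sigma=v_\sigma-\|t-h(\sigma^o)\|_1 .$$
*At a point where $Z\ge1-2s$ and the gap of $\Psi$ is at most $s^3$, every node other than $o$ is idle.*

*Proof.* Suppose not, and let $\sigma\ne o$ be an active node farthest from $o$. Put $\sigma'=\sigma^o$, and notice that $0\le V_\sigma\le V_{\sigma'}$. All the $V$'s are nonnegative, so the direction in Lemma 9(a) gives
$$P_{\sigma'}V_{\sigma'}(1-C_{\sigma'})\le2s^2. \tag{4}$$

Let $j$ be the colour of the link $\sigma\sigma'$, and let $u=|t_j-h_j(\sigma)|$. Since $\sigma$ is active, $u\le1-s$.

By the choice of $\sigma$, every other active node $\xi$ lies on the same side of this link as $o$, and so does $\xi^o$. All these nodes lie in the ball of radius $B$ about $\sigma^*$, which has only one link of colour $j$. Thus $h_j(\xi)=h_j(\xi^o)=h_j(\sigma')$. It follows that $\partial_uW_\xi\ge0$ for active $\xi\ne\sigma$, and that $\partial_uV_\xi=1$ for every active $\xi$, including $\sigma$.

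Write $P_\sigma=(1-g(u))P$ and $P_{\sigma'}=g(u)P$, where $P$ does not depend on $u$. Then
$$\partial_u\Psi\ge Z+g'(u)P\,(V_{\sigma'}C_{\sigma'}-V_\sigma C_\sigma)-O(1/K)\ge\tfrac12-g'(u)P\,V_{\sigma'}(1-C_{\sigma'}).$$
If $u<s$, the last term is $o(1)$ because $g'(u)\le K^{-10}$. If $u\ge s$, then $g'(u)P\le(B+1)P_{\sigma'}/s$, and the term is $o(1)$ by (4). So $\partial_u\Psi\ge1/4$. As $u$ can increase by $s$, the gap is at least $s/4$, a contradiction. □

*Proof (of Theorem 8).* By Lemma 9, the derivatives of $Z$ have magnitude at most poly. The functions $\Phi_0,\Phi_1$ and their derivatives have magnitude at most $K\,\mathrm{poly}=o(s\Gamma)$. Abbreviate $W_{o_0}$ to $W_0$. From (3),
$$\partial_pF=\kappa zZ+2\Gamma(1-z)W_0-\Gamma+o(s\Gamma),\qquad\partial_zF=\kappa(pZ-1+s)+O(\Gamma).$$
Consider a point with gap at most $s^6$. We first note that
$$z\ge s^9\quad\Longrightarrow\quad Z\ge1-2s\ \text{ and }\ p\ge1/2. \tag{5}$$
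Indeed, if $z\ge s^9$ and $pZ<1-2s$, then moving $z$ to 0 has derivative at least $z\kappa s/2\ge K/2$.

*Case 1: $z\ge s^4$.* Here $\kappa z\ge\Gamma/s^3$. So $\partial_pF\ge\Gamma$, which forces $p\ge1-s/8$. If $Z\le1-s/8$, Lemma 9(b) supplies a direction with
$$\partial F\ge\Gamma/(100s)-\Gamma\,\mathrm{poly}>s^6 .$$
Hence $pZ\ge1-s/4$. Then $\partial_zF\ge\Gamma$, which forces $(1-z)\Gamma\le s^6$.

Take $\Psi$ as in Lemma 10, with $o=o_1$ and $v_\sigma=\kappa z-2\,\mathrm{dist}(\sigma,o_1)$. The derivatives of $F-p\Psi$ in $(t,x)$ have magnitude at most $s^4\,\mathrm{poly}$, so $\Psi$ has gap at most $s^3$. By Lemma 10, $W_{o_1}\ge Z-1/K\ge1/2$, as required.

*Case 2: $z<s^4$.* We show that this is impossible. Let $\partial_0$ denote differentiation in the direction from $(t,x)$ to $(0,c_{o_0})$. The last term of (3) has derivative
$$s^4(1-a_{o_0}+\|t\|_1)\ge s^4(1-W_0)/\mathrm{poly}. \tag{6}$$
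If $W_0>1/4$, then every factor $\varphi$ of $W_0$ is positive and satisfies $\partial_0\varphi\ge\varphi(1-\varphi)$. For the factors $g$, this follows from convexity below $1/2$ and concavity above it. Consequently,
$$W_0>1/4\quad\Longrightarrow\quad\partial_0W_0\ge W_0(1-W_0). \tag{7}$$
We claim that
$$W_0>1/4\qquad\text{and}\qquad\kappa z\,\partial_0Z\ge-o(s\Gamma). \tag{8}$$

Suppose first that $z<s^9$. Then $\kappa z<K/s$, which gives the second assertion. If $W_0\le1/4$, then $\partial_pF\le-\Gamma/3$, so $p\Gamma\le3s^6$. By (6), $\partial_0F\ge s^4/\mathrm{poly}-s^6\,\mathrm{poly}>s^6$, a contradiction.

Suppose instead that $s^9\le z<s^4$. Take $\Psi$ as in Lemma 10, with $o=o_0$ and
$$v_\sigma=\kappa z+2\Gamma(1-z)\mathbf 1\{\sigma=o_0\}-2(1-z)\,\mathrm{dist}(\sigma,o_0)-2z\,\mathrm{dist}(\sigma,o_1).$$
These constants satisfy the hypotheses because $\kappa z\ge K/s$ and $2-4z\ge1$. Again the derivatives of $F-p\Psi$ in $(t,x)$ have magnitude at most $s^4\,\mathrm{poly}$. By (5) and Lemma 10, only $o_0$ is active. So $Z$ and $W_0$ agree up to $O(1/K)$, as do their derivatives, and (8) follows from (7).

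If $W_0<1-s/4$, then (6), (7) and (8) give
$$\partial_0F\ge p\big(s\Gamma/16-o(s\Gamma)\big)+s^5/\mathrm{poly}>s^6 .$$
So $Z\ge W_0\ge1-s/4$. Then $\partial_pF\ge\Gamma/2$, which forces $p\ge1-s/4$. Now $\partial_zF\ge\kappa s/4$, and moving $z$ to 1 contradicts the bound on the gap. □

## 6 THE LOWER BOUND

We first turn $F$ into a repeated game, and then realize the game as a POMDP.

A *round* presents the following observations, and the player chooses a control for each:

- $L+2m+1$ independent uniform positions;
- $2B+2$ copies of each of $q$ label observations;
- one copy of each of two gate observations.

Their total number is $H=L+o(L)$. Fix a distinguished control, and interpret $t_j,p,z$ as its probabilities on the label and gate observations. This maps policies affinely onto the domain of $F$, and so preserves gaps.

Let $I_\sigma$ indicate that the first $L$ position–control pairs match $\sigma$. In that case we say that the round matches $\sigma$. Let $\Xi_\sigma\in[-1,1]$ be the product of two quantities: the $2m$ factors $(A\mathbf 1\{\text{agrees with }\sigma\}-1)/(A-1)$ from the next $2m$ pairs, and the indicator that the majorities of the first $2B+1$ answers to the label observations form $h(\sigma)$. The remaining answers give $\{0,1\}$-valued estimates $\hat a,\hat t_j,\hat p,\hat z$ of $a_{o_0},t_j,p,z$. Define
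$$\begin{aligned}f={}&\kappa\hat z(s-1)-\Gamma\hat p+s^4(\hat a-\|\hat t\|_1)\\&+\hat p\sum_\sigma I_\sigma\Xi_\sigma\Big[\kappa\hat z+2\Gamma(1-\hat z)\mathbf 1\{\sigma=o_0\}-(1-\hat z)d^0_\sigma(\hat t)-\hat z\,d^1_\sigma(\hat t)\Big].\end{aligned}\tag{9}$$

If matching did not require spread positions, $\mathbf E_\mu f$ would equal $F$. Whatever the policy, the positions fail to be spread with probability at most $2^L(L/D)^m+B2^LB^{-m}\le K^{-10}$. So $\mathbf E_\mu f-F$ is a polynomial of degree at most $H$, bounded by $K^{-5}$. By Markov's inequality for polynomials,
$$\text{the gaps of }\mathbf E_\mu f\text{ and }F\text{ differ by at most }1/K. \tag{10}$$

Let $\bar f$ be $f/(4\kappa\Lambda)$ clipped to $[-1,1]$. When Lemma 7(ii) holds, no clipping occurs. In the *game with signal $\gamma\le1/2$*, the codewords and exits are drawn at random and concealed. After each round, the player receives a fresh $\pm1$ reward with mean $\gamma\bar f$. The player *succeeds* if its final output $x$ has $a_{o_1}(x)\ge3/4$.

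**Theorem 11.** *Fix $c\in(0,1)$ and let $\gamma\le K^{-c}$. Any player that uses $N\le K^{3-c}/\gamma^2$ rounds succeeds with probability $o(1)$.*

*Proof.* Let $\mathbb P$ be the joint law of the codewords, exits and play. Put
$$n_0=\lceil K^{-c/2}/\gamma^2\rceil,\qquad n_1=K^{2-c/2}/\gamma^2 .$$
Then $n_0\to\infty$ and $\gamma^2n_0\le2K^{-c/2}$. We use the fact that, for $\pm1$ variables with means $a,b\in[-1/2,1/2]$, both the $\chi^2$ and the Kullback–Leibler divergences are at most $2(a-b)^2$.

*Step 1: some room is rarely visited.* Let $\mathcal G$ be the event that Lemma 7(ii) holds for the nodes of the rooms and door edges. It depends only on the codewords, and has probability $1-o(1)$. Let $M_k$ count the rounds that match a node of room $k$ or of one of its door edges. On $\mathcal G$ we have $\sum_kM_k\le\Lambda N$. We can therefore fix $k<K$ with
$$\mathbb P(\mathcal G,\ M_k>n_1)\le\frac{\Lambda N}{(K-1)n_1}=o(1). \tag{11}$$

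Define a reference law $\mathbb Q$ by making two changes to (9), before scaling and clipping:

- delete the terms of the nodes strictly between $e_k$ and the root of room $k+1$;
- for $\sigma$ in room $k$, replace $d^1_\sigma$ by twice the distance from that room's root to the goal.

The second change alters each $d^1_\sigma$ by at most poly. All leaves in $E_k$ have the same depth and label, so the modified function does not depend on $e_k$. Under $\mathbb Q$, the exit $e_k$ is thus independent of the codewords and the play.

*Step 2: under $\mathbb Q$, the rest of the maze is not found.* Call $e_k'$ and all maze nodes beyond it *remote*. We show that
$$\mathbb Q(\text{some remote node is matched in }n_0\text{ rounds, or the player succeeds})=o(1). \tag{12}$$

Condition on the exits. Let $T$ be the first round in which some remote node is matched for the $n_0$th time, or $N$ if there is none. For a remote node $\sigma$, define $\mathbb Q_\sigma$ by further deleting every term whose word shares a codeword with that of $\sigma$. This deletes at most $6\ell$ further terms, all of remote nodes. Under $\mathbb Q_\sigma$, the word of $\sigma$ is independent of the play.

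Through time $T$, the reward means under $\mathbb Q$ and $\mathbb Q_\sigma$ differ in at most $6\ell n_0$ rounds, each time by at most $2\gamma$. The squared likelihood ratio, divided by the running product of the conditional factors $1+\chi^2$, is a $\mathbb Q_\sigma$-martingale. Hence the likelihood ratio at $T$ has second moment at most $\exp(48\ell n_0\gamma^2)\le2$. By the Cauchy–Schwarz inequality, any event $E$ determined by the codewords and the play through time $T$ satisfies
$$\mathbb Q(E)\le\sqrt{2\,\mathbb Q_\sigma(E)}. \tag{13}$$

Fix any $j=\lceil16/c\rceil$ rounds. Under $\mathbb Q_\sigma$, given the play, they all match $\sigma$ with probability at most $A^{-V}$. Here $V$ is the number of distinct nonblank positions among the first $L$ of each of these rounds. The $jL$ positions are independent and uniform. Given its predecessors, each is blank or repeated with probability at most $1/B+jL/D$. Therefore
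$$\mathbf EA^{-V}\le(1/A+1/B+jL/D)^{jL}=K^{-3j+o(1)} .$$
Counting sets of $j$ matching rounds gives
$$\mathbb Q_\sigma(\sigma\text{ is matched in }n_0\text{ rounds})\le\frac{\binom Nj}{\binom{n_0}j}K^{-3j+o(1)}\le K^{-cj/2+o(1)}\le K^{-8+o(1)} .$$

By (13), $\sigma$ reaches $n_0$ matches by time $T$ with $\mathbb Q$-probability at most $K^{-4+o(1)}$. The sum over all remote nodes is $o(1)$.

The goal is remote. Under $\mathbb Q_{o_1}$ the output is independent of $c_{o_1}$, so by Hoeffding's inequality it succeeds with probability at most $e^{-D/8}$. Applying (13) to the event that $T=N$ and the player succeeds completes the proof of (12).

*Step 3: $\mathbb P$ is close to $\mathbb Q$.* Halt the game at once if $\mathcal G$ fails. Otherwise, halt it just before the reward of the first round in which the running count $M_k$ exceeds $n_1$ or a remote node reaches $n_0$ matches. Before halting, the reward means under $\mathbb P$ and $\mathbb Q$ differ only in three kinds of round.

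1. The round matches a deleted remote node. There are at most $\ell n_0$ such rounds, and the means differ by at most $2\gamma$.
2. The round matches an interior node of the door edge $e_ke_k'$. Each of the first $n_1$ rounds counted by $M_k$ matches nodes on at most $\Lambda$ door edges. Since $e_k$ is independent and uniform under $\mathbb Q$, the expected number of such rounds is at most $n_1\Lambda/|E_k|$. The means differ by at most $2\gamma$.
3. The round matches a node of room $k$ and no deleted node. There are at most $n_1$ such rounds, and the means differ by at most $\gamma\,\mathrm{poly}/\kappa\le\gamma/K$.

By the chain rule, the halted laws satisfy
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le8\gamma^2\Big(\ell n_0+\frac{n_1\Lambda}{|E_k|}\Big)+\frac{2n_1\gamma^2}{K^2}\le K^{-c/2+o(1)} .$$

Consider the event that the game halts because of a remote node, or never halts and ends in success. By (12) and Pinsker's inequality, it has $\mathbb P$-probability $o(1)$. The other reasons for halting have $\mathbb P$-probability $o(1)$ by Step 1. □

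*Proof (of Theorem 6).* We may assume $c<\min(1,3/\rho)$.

*The POMDP.* Its observations are the $D$ positions, the $q+2$ label and gate observations, and a *marker*. Regard all positions as one type, so that there are $q+3$ types besides the marker. Observations are i.i.d. The marker has probability $1/(H+1)$. Each other type has probability equal to its count in a round divided by $H+1$, and positions are uniform within their type.

A *complete window* is a marker followed by $H$ observations with exactly the type counts of a round. These counts are the mode of the relevant multinomial distribution, which has at most $(H+1)^{q+3}$ outcomes. So a complete window begins at a given time with probability
$$\theta\ge e^{-1}(H+1)^{-q-4}=K^{-o(1)}.$$

The state consists of the current observation, a reward bit, and a hidden *record*. The record is either off or a list of fewer than $H$ observation–control pairs, and is initially off. Let $\beta=e^{-1/\tau}$. At each transition, the record is switched off with probability $1-\beta$. Otherwise it is updated as follows.

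- If the current observation is the marker, the record becomes the empty list.
- If not, and the record is on, the current pair is appended.
- A list that reaches length $H$ is switched off. If it has the type counts of a round, the next reward is 1 with probability $1/2+\bar f/4$.

All other rewards, including the initial one, are fair bits.

With probability $1-\beta$, the next state is drawn from a fixed distribution, whatever the current state and control. Under any policy, the total variation distance from stationarity after $i$ steps is therefore at most $\beta^i$. So the POMDP is $\tau$-mixing.

*Reduction to the game.* Complete windows are disjoint, and each survives its $H+1$ transitions independently with probability $\beta^{H+1}$. The learner therefore sees fair rewards except at the ends of complete windows. There it sees the rewards of the game with signal
$$\gamma=\beta^{H+1}/2=K^{-3/\rho+o(1)} .$$
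A player can simulate $n$ steps of the POMDP with at most $n$ rounds. It draws the sequence of types in advance, uses one round for each complete window, and generates everything else itself.

When Lemma 7 holds, the average reward is
$$\eta(\mu)=\frac12+\frac{\theta\gamma}{8\kappa\Lambda}\,\mathbf E_\mu f .$$
Define
$$\epsilon_L=\frac{\theta\gamma s^6}{16\kappa\Lambda}=K^{-1-3/\rho+o(1)}.$$
By (10) and Theorem 8, every $\epsilon_L$-stationary policy has $a_{o_1}(x)\ge3/4$. By Theorem 11, a learner using at most $K^{3-c}/\gamma^2$ steps outputs such a policy with probability $o(1)$, averaged over the instances satisfying Lemma 7. The same bound then holds for at least one of these instances.

Given $\epsilon$, take the largest $L$ with $\epsilon_L\ge\epsilon$. Then $\epsilon=K^{-1-3/\rho+o(1)}$, and there are $O(L^{13/4})\le\ln^4(1/\epsilon)$ observations. Since $(3+6/\rho)/(1+3/\rho)=\alpha$,
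$$K^{3-c}/\gamma^2=K^{3+6/\rho-c+o(1)}\ge\epsilon^{-\alpha+c}$$
for small $\epsilon$. □

Adding observations that never occur changes nothing, so Theorems 5 and 6 together prove Theorem 3.
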